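\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\newcommand{\lsr}{\check\rho}
\newcommand{\re}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\title{On the discontinuities of the joint spectral subradius: $n-1$ additional matrices suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint spectral subradius of a set of matrices may drop abruptly under perturbation. Bochi and Morris computed the size of the drop for compact sets of invertible matrices.

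We compute it for every compact set of real $n\times n$ matrices, singular or not, and thus determine all points of continuity. We prove that the whole drop can be produced by adjoining at most $n-1$ matrices, arbitrarily close to the set, and changing nothing else. The number $n-1$ is optimal.

At a set with an embedded pair of invariant cones, we also obtain a Lipschitz estimate for those perturbations that preserve the outer cone.
\end{abstract}

\section{Introduction}

The spectral radius of a matrix depends continuously on its entries, and it is especially well behaved in the presence of an invariant cone. A closed convex cone $K\subset\re^n$ is \emph{proper} if it has interior points and $K\cap(-K)=\{0\}$. A matrix is \emph{$K$-positive} if it maps $K\setminus\{0\}$ into $\inter K$. The following result is classical (see \cite{BP}).

\begin{theorem}[Perron--Frobenius]\label{thm-pf}
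Let $K$ be a proper cone. A $K$-positive matrix has a simple positive eigenvalue that exceeds the moduli of all its other eigenvalues.
\end{theorem}

For a semigroup of matrices, a gap of this kind matters even for continuity. Our purpose is to find out how small a perturbation is needed to take advantage of a missing gap. All sets of matrices $\Sigma,\Sigma',\dots$ are nonempty compact subsets of $\re^{n\times n}$. Norms are Euclidean, and $\Sigma^t$ is the set of products of $t$ elements of $\Sigma$. A \emph{product} has length at least one, unless we allow it to be empty.

\begin{definition}
The \emph{joint spectral subradius} of $\Sigma$ is
$$\lsr(\Sigma)=\lim_{t\to\infty}\min\{\|P\|^{1/t}:P\in\Sigma^t\}.$$
\end{definition}

This quantity, also called the lower spectral radius, goes back to \cite{Gu}. If $\rho$ denotes the spectral radius, then (see \cite{Jbook})
\begin{equation}\label{eq-inf}
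\lsr(\Sigma)=\inf_{t\ge1,\ P\in\Sigma^t}\|P\|^{1/t}=\inf_{t\ge1,\ P\in\Sigma^t}\rho(P)^{1/t}.
\end{equation}
Hence $\lsr$ is upper semicontinuous for the Hausdorff distance $D$. It is not continuous. The algorithms of \cite{PJB,GP} rely on an embedded pair of invariant cones, and Jungers \cite{J12} proved a continuity theorem in that setting. Bochi and Morris \cite{BM} then found a formula for $\liminf_{\Sigma'\to\Sigma}\lsr(\Sigma')$ when all matrices of $\Sigma$ are invertible. They point out two limitations of their result. Singular matrices are excluded, for lack of a suitable notion of domination. Moreover, except for $2\times2$ matrices of positive determinant, the approximating sets may have more elements than $\Sigma$, and the theorem does not say how many. Some singular pairs of $2\times2$ matrices were later studied by Morris \cite{Mo}.

In this paper we remove the invertibility assumption, and show that the lower limit is reached by sets $\Sigma\cup\cB$ in which $\cB$ has at most $n-1$ elements. No smaller number works in general. In particular, the lower limit at a set of $m$ matrices is reached by sets of at most $m+n-1$ matrices. We do not decide whether $m$ matrices are enough when the original ones are allowed to move.

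Section \ref{sec-limit} states the main theorem and proves the lower bounds, as well as a Lipschitz version of Jungers' theorem. In Section \ref{sec-collision} we show that a lack of domination can always be detected by perturbing a single factor of a single product. The additional matrices are constructed in Section \ref{sec-adjoin}.

\section{Lower limit of the subradius}\label{sec-limit}

Let $K$ be a proper cone, and let $K'\ne\{0\}$ be a closed convex cone with $K'\setminus\{0\}\subset\inter K$. As in \cite{PJB}, we call $(K,K')$ an \emph{invariant pair} for $\Sigma$ if every matrix of $\Sigma$ preserves both cones.

\begin{theorem}[\cite{J12}]\label{thm-jungers}
Let $(K,K')$ be an invariant pair for $\Sigma$. If the sets $\Sigma_j$ preserve $K$ and converge to $\Sigma$, then $\lsr(\Sigma_j)\to\lsr(\Sigma)$.
\end{theorem}

The requirement that $\Sigma_j$ preserve $K$ does not appear in the statement in \cite{J12}. It is used in the last step of the proof, and it cannot be omitted.

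\begin{ex}
The set $\{\diag(2,1/8),I\}$ has subradius $1$, and it preserves the cones $\{x_1\ge|x_2|\}$ and $\{x_1\ge2|x_2|\}$. If $I$ is replaced by the rotation through $\pi/(2j)$, the subradius becomes $1/2$ for every $j\ge1$ \cite[Example 1.1]{BM}.
\end{ex}

General perturbations are governed by exterior powers. We list the eigenvalues $\lambda_i$ and the singular values $\sigma_i$ of a matrix with multiplicity, by decreasing modulus. For $1\le k\le n$ put $\wedge^k\Sigma=\{\wedge^kA:A\in\Sigma\}$ and
\begin{equation}\label{eq-rhok}
\lsr_k(\Sigma)=\lsr(\wedge^k\Sigma)^{1/k}
=\inf_{t\ge1,\ P\in\Sigma^t}|\lambda_1(P)\cdots\lambda_k(P)|^{1/(kt)}\le\lsr(\Sigma).
\end{equation}

\begin{definition}\label{def-dom}
The set $\Sigma$ is \emph{almost multiplicative} if $0\notin\Sigma$ and there is $c\in(0,1]$ such that $\|PQ\|\ge c\|P\|\|Q\|$ for all products $P,Q$. It is \emph{$1$-dominated} if, in addition, $\max_{P\in\Sigma^t}\sigma_2(P)/\sigma_1(P)$ tends to zero exponentially (this condition is void in dimension one). It is \emph{$k$-dominated} if $\wedge^k\Sigma$ is $1$-dominated.

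Let $\ell(\Sigma)$ be the least such $k$, with $\ell(\Sigma)=\infty$ if there is none. We put
$$\rho_*(\Sigma)=\lsr_{\ell(\Sigma)}(\Sigma)\ \text{ if }\ell(\Sigma)<\infty,\qquad \rho_*(\Sigma)=0\ \text{ otherwise.}$$
\end{definition}

Thus $\Sigma$ is $n$-dominated exactly when all its matrices are invertible. For invertible matrices, the exponential gap implies almost multiplicativity, by \cite[Theorem B]{BG} and \cite[Lemma 2.2]{BM}. Our definition then agrees with the one used in the following result.

\begin{theorem}[\cite{BM}]
If all matrices of $\Sigma$ are invertible, then $\liminf_{\Sigma'\to\Sigma}\lsr(\Sigma')=\rho_*(\Sigma)$.
\end{theorem}

It is known that a gap between singular values is too weak a condition for singular matrices (see \cite{BM,BlM}). Here is a simple instance.

\begin{ex}
Let $H=\diag(2,1)$ and $\Sigma=\{H,\diag(0,1)\}$. We have $\lsr(\Sigma)=1$ and $\sigma_2/\sigma_1\le2^{-t}$ on $\Sigma^t$, but $\ell(\Sigma)=\infty$. For $\epsilon=2^{-j}$, the matrix $B=(\epsilon,1)^T(-\epsilon,1)$ is close to $\Sigma$ and satisfies $BH^{2j}B=0$. Thus $\lsr(\Sigma\cup\{B\})=0$.
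\end{ex}

Our main result is the following.

\begin{theorem}\label{thm-main}
Let $\Sigma\subset\re^{n\times n}$ be nonempty and compact, and let $\ell=\ell(\Sigma)$.
\begin{enumerate}
\item[(a)] There is $C$ such that $\lsr(\Sigma')\ge\rho_*(\Sigma)-C\,D(\Sigma,\Sigma')$ for all $\Sigma'$ close enough to $\Sigma$.
\item[(b)] For every $\epsilon>0$ there is a possibly empty set $\cB$ of at most $\min\{\ell,n\}-1$ matrices, each at distance less than $\epsilon$ from $\Sigma$, such that
$$\lsr(\Sigma\cup\cB)\le\rho_*(\Sigma).$$
\item[(c)] This number of matrices is optimal. For every $n\ge2$ and $\ell\in\{2,\dots,n,\infty\}$, there are $\epsilon>0$ and a finite set $\Sigma$, with an invariant pair and with $\ell(\Sigma)=\ell$, such that $\lsr(\Sigma\cup\cB)\ge\rho_*(\Sigma)+\epsilon$ whenever $\cB$ consists of fewer than $\min\{\ell,n\}-1$ matrices at distance less than $\epsilon$ from $\Sigma$.
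\end{enumerate}
\end{theorem}

Parts (a) and (b), together with upper semicontinuity, give at once:

\begin{cor}
For every nonempty compact set $\Sigma\subset\re^{n\times n}$,
$$\liminf_{\Sigma'\to\Sigma}\lsr(\Sigma')=\rho_*(\Sigma).$$
The lower limit is the same along sets obtained by adjoining at most $n-1$ matrices to $\Sigma$. The subradius is continuous at $\Sigma$ if and only if $\lsr(\Sigma)=\rho_*(\Sigma)$.
\end{cor}

Most of the work goes into (b). For (a), we start with an elementary estimate.

\begin{lemma}\label{lem-expand}
Let $\Sigma$ be almost multiplicative with constant $c$. Put $a=\min_{A\in\Sigma}\|A\|$ and $L=1/(ac^2)$. If $P=A_1\cdots A_t$ and $P'=A_1'\cdots A_t'$, with $A_i\in\Sigma$ and $\|A_i'-A_i\|\le\delta$, then
$$\|P'-P\|\le\big((1+L\delta)^t-1\big)\|P\|.$$
In particular, $\lsr(\Sigma')\le(1+L\,D(\Sigma,\Sigma'))\lsr(\Sigma)$ for every $\Sigma'$.
\end{lemma}

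\begin{proof}
Expand $P'$ in the differences $A_i'-A_i$, and consider the term with differences at the positions $i_1<\dots<i_j$. Write $P=P_0A_{i_1}P_1\cdots A_{i_j}P_j$, with possibly empty products $P_i$. The term has norm at most $\delta^j\prod\|P_i\|$, whereas $\|P\|\ge(ac^2)^j\prod\|P_i\|$. Summing over the terms with $j\ge1$ gives the first inequality, and the second follows.
\end{proof}

The next proposition is \cite[Theorem 2]{BM} in the invertible case. We obtain the general case from Lemma \ref{lem-expand} and a standard cone estimate.

\begin{proposition}\label{prop-lip}
If $\Sigma$ is $1$-dominated, then $\lsr$ is positive and Lipschitz in a neighborhood of $\Sigma$.
\end{proposition}

\begin{proof}
With $a,c$ as above, $\lsr(\Sigma)\ge ac>0$. Put $\eta=c^2/128$. Fix $t$ so large that every $P\in\Sigma^t$ satisfies $\big\|P/\|P\|-u_Pv_P^T\big\|\le\eta$ for some unit vectors $u_P,v_P$. For $P,Q\in\Sigma^t$ we get $|v_P^Tu_Q|\ge c-2\eta\ge c/2$.

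Let $\cC$ be the set of $x\ne0$ such that $x/|x|$ is within $c/8$ of some $\pm u_P$. Define $\cC^*$ in the same way from the vectors $v_P$. Then
$$|y^Tx|\ge(c/4)|x||y|\qquad(x\in\cC,\ y\in\cC^*).$$
If $\Sigma'$ is close to $\Sigma$, each $P'\in\Sigma'^t$ has the form $\|P\|(u_Pv_P^T+R)$ with $P\in\Sigma^t$ and $\|R\|\le2\eta$. For $x\in\cC$, the vector $P'x$ is therefore a nonzero multiple of a vector within $8\eta/c=c/16$ of $u_P$. The ball of radius $c/16$ about $u_P$ lies in $\cC$. So $P'\cC\subset\cC$, and likewise $P'^T\cC^*\subset\cC^*$.

Let $Z,Z'$ be products of elements of $\Sigma'^t$. In the balls just mentioned we can find $x\in\cC$ and $y\in\cC^*$, of norm at most $2$, with $|Z'x|\ge(c/16)\|Z'\|$ and $|Z^Ty|\ge(c/16)\|Z\|$. Hence
$$4\|ZZ'\|\ge|(Z^Ty)^TZ'x|\ge(c/4)(c/16)^2\|Z\|\|Z'\|.$$
Thus Lemma \ref{lem-expand} applies to all these sets $\Sigma'^t$ with a common constant $L$. Applying it in both directions to two of them shows that $\lsr(\Sigma')^t=\lsr(\Sigma'^t)$ is Lipschitz near $\Sigma$. As this function is positive at $\Sigma$, the same holds for its $t$th root.
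\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}, parts (a) and (c)]
Part (a) is trivial if $\ell=\infty$. Otherwise it follows from $\lsr(\Sigma')\ge\lsr_\ell(\Sigma')$ and Proposition \ref{prop-lip}, applied to $\wedge^\ell\Sigma$.

For (c), let $A_0=\diag(1,2^{-1},\dots,2^{1-n})$. For $1\le j<n$, obtain $A_j$ from $A_0$ by doubling the last $n-j$ diagonal entries. Obtain $A_n$ from $A_0$ by replacing the last diagonal entry with zero. Put
$$\Sigma=\{A_j:0\le j\le n,\ j<\ell\}.$$
This set preserves all the cones $\{|(x_2,\dots,x_n)|\le\alpha x_1\}$ with $\alpha>0$, so it has an invariant pair.

For fixed $k<n$ we have $\wedge^kA_j=\diag(d_j,\Delta_j)$, where $\Delta_j$ is diagonal and
$$d_j\ge d_0=2^{-k(k-1)/2},\qquad\|\Delta_k\|=d_k,\qquad\|\Delta_j\|\le d_j/2\quad(j\ne k).$$
So $\Sigma$ is $k$-dominated exactly when $A_k\notin\Sigma$, and this is also true for $k=n$. Hence $\ell(\Sigma)=\ell$ and $\rho_*(\Sigma)=2^{-(\ell-1)/2}$, which we read as $0$ if $\ell=\infty$.

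Let $\epsilon$ be small and let $\cB$ be as in (c). By counting, there is $k$ with $1\le k<\min\{\ell,n\}$ such that each element of $\cB$ is within $\epsilon$ of some $A_j$ with $j\ne k$. Write the vectors of $\wedge^k\re^n$ as $(\xi_0,\xi')$, according to the blocks above. Every matrix of $\wedge^k(\Sigma\cup\cB)$ preserves the cone $\{|\xi'|\le\xi_0\}$, and on this cone it multiplies $\xi_0$ by at least $d_0-O(\epsilon)$. Therefore
$$\lsr(\Sigma\cup\cB)\ge\lsr_k(\Sigma\cup\cB)\ge2^{-(k-1)/2}-O(\epsilon).$$
Since $k<\ell$, this exceeds $\rho_*(\Sigma)+\epsilon$ when $\epsilon$ is small.
\end{proof}

Lemma \ref{lem-expand} also provides a linear rate in Theorem \ref{thm-jungers}, without any domination assumption.

\begin{theorem}\label{thm-cone}
Let $(K,K')$ be an invariant pair for $\Sigma$. There is $C$ such that, whenever $\delta=D(\Sigma,\Sigma')$ is small enough, $\lsr(\Sigma')\le\lsr(\Sigma)+C\delta$. If moreover $\Sigma'$ preserves $K$, then $|\lsr(\Sigma')-\lsr(\Sigma)|\le C\delta$.
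\end{theorem}

\begin{proof}
If $0\in\Sigma$, then $\lsr(\Sigma)=0$ and $\lsr(\Sigma')\le\delta$. So assume $0\notin\Sigma$ and $\delta>0$. By compactness, there is $r\in(0,1]$ such that $x+z\in K$ whenever $x\in K'$ and $|z|\le r|x|$. There is also $\nu\ge1$ such that $y\pm z\in K$ implies $|z|\le\nu|y|$. With $c=r/\nu$, these two facts give $|Px|\ge c\|P\||x|$ for every product $P$ and every $x\in K'$. As $K'$ is invariant, $\Sigma$ is almost multiplicative with constant $c^2$, and Lemma \ref{lem-expand} gives the upper bound.

For the lower bound we follow the plan of \cite{J12}, with products whose length is of order $1/\delta$. Put $b=rc/2$ and $t=\lfloor\log(1+b)/(L\delta)\rfloor$, with $L$ from Lemma \ref{lem-expand}, and fix a unit vector $x\in K'$. For each $P'\in\Sigma'^t$ there is $P\in\Sigma^t$ with $\|P'-P\|\le b\|P\|$. The vector $P'x-b\|P\|x$ is within $2b\|P\|\le r|Px|$ of $Px\in K'$, so it lies in $K$. By (\ref{eq-inf}),
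$$P'x-b\,\lsr(\Sigma)^tx\in K\qquad(P'\in\Sigma'^t).$$
If $\Sigma'$ preserves $K$, this relation can be iterated, and $\nu|Zx|\ge(b\,\lsr(\Sigma)^t)^j$ for all $Z\in\Sigma'^{jt}$. Hence $\lsr(\Sigma')\ge b^{1/t}\lsr(\Sigma)\ge\lsr(\Sigma)-C\delta$.
\end{proof}

\section{Collisions of eigenvalues}\label{sec-collision}

The principle that eigenvalues can be brought together in the absence of domination comes from Ma\~n\'e \cite{Ma} and from Bonatti, D\'iaz and Pujals \cite{BDP}. Their setting allows every factor of a product to be perturbed separately. We need a version in which only one factor is perturbed, the matrices may be singular, and one way for the eigenvalues to meet is avoided.

\begin{definition}
Let $1\le k<n$. A real matrix has a \emph{gap} at $k$ if $|\lambda_k|>|\lambda_{k+1}|$. It has a \emph{flip} at $k$ if $\lambda_k=-\lambda_{k+1}$ is real and nonzero, and $|\lambda_i|\ne|\lambda_k|$ for $i\notin\{k,k+1\}$. It has a \emph{collision} at $k$ if it has neither a gap nor a flip at $k$.
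\end{definition}

\begin{theorem}\label{thm-collision}
Let $1\le k<n$, and suppose that $\Sigma$ is not $k$-dominated. For every $\epsilon>0$ there are a matrix $B$ with $\dist(B,\Sigma)<\epsilon$ and a possibly empty product $V$ of elements of $\Sigma$, such that $BV$ has a collision at $k$.
\end{theorem}

We need two lemmas. The first one removes the arguments of the eigenvalues.

\begin{lemma}\label{lem-power}
For every real matrix $M$ and every $\delta>0$, there are $q\ge1$ and a real matrix $h$ with $\|h-I\|\le\delta$ that have the following property. The generalized eigenspace of $M$ for any eigenvalue $\lambda$ is invariant under $hM^q$, and $|\lambda|^q$ is the only eigenvalue of $hM^q$ on it.
\end{lemma}

\begin{proof}
Let $U$ act on this space as the scalar $\lambda/|\lambda|$, or as $1$ if $\lambda=0$. The matrix $U$ is real and diagonalizable over $\mathbb C$, with eigenvalues of modulus one. So $h=U^{-q}$ is close to $I$ for a suitable $q\ge1$.
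\end{proof}

The second lemma is a spectral criterion for domination. Related criteria for invertible $2\times2$ matrices appear in \cite{BKM}. If $P$ has a gap at $1$, we write $\pi_P$ for the rank-one spectral projector of $\lambda_1(P)$.

\begin{lemma}\label{lem-criterion}
Let $\Gamma$ be a compact set of real $d\times d$ matrices, $d\ge2$. Suppose that there are $C\ge1$ and $\gamma\in(0,1)$ such that, for all products $P$ of elements of $\Gamma$ and all $A\in\Gamma$,
$$0<\|P\|\le C\rho(P),\qquad|\lambda_2(P)|\le\gamma\rho(P),\qquad A\pi_P\ne0.$$
Then $\Gamma$ is $1$-dominated.
\end{lemma}

\begin{proof}
Let $\cS$ be the closure of the set of real multiples of products. It is a semigroup that contains every $\pi_P$, and by continuity
\begin{equation}\label{eq-S}
\|Z\|\le C\rho(Z),\qquad|\lambda_2(Z)|\le\gamma\rho(Z)\qquad(Z\in\cS).
\end{equation}
In particular, every rank-one element of $\cS$ has nonzero trace.

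\medskip\noindent\emph{Step 1: classes of products.}
Write $\pi_P=uv^T$ with $|u|=1$ and $v^Tu=1$, and put $\phi_P(Z)=|v^TZu|$. For $Z,Z'\in\cS\cup\{I\}$, we apply (\ref{eq-S}) to $Z'\pi_PZ$ and get
$$\phi_P(ZZ')\le|Z^Tv|\,|Z'u|\le C\phi_P(ZZ').$$
Taking $Z$ or $Z'$ equal to $I$ shows that $1\le|v|\le C$, and that $|Zu|$ and $|Z^Tv|$ both lie between $\phi_P(Z)/C$ and $C\phi_P(Z)$. Therefore
\begin{equation}\label{eq-phi}
C^{-2}\phi_P(Z)\phi_P(Z')\le\phi_P(ZZ')\le C^2\phi_P(Z)\phi_P(Z').
\end{equation}
Since $Au\ne0$ for $A\in\Gamma$, the function $\phi_P$ is positive on $\Gamma$, hence on all products.

Write $P\sim Q$ if $\tr(\pi_P\pi_Q)\ne0$, which is equivalent to $\pi_P\pi_Q\neq0$. This relation is reflexive and symmetric. If $P\sim Q\sim R$, then $\phi_Q(\pi_P\pi_R)>0$ by (\ref{eq-phi}), so $P\sim R$. Projectors from different classes annihilate each other, so there are at most $d$ classes.

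Choose representatives $P_1,\dots,P_r$, and put $\phi_j=\phi_{P_j}$. By (\ref{eq-phi}), for each product $Q$ the limit $\chi_j(Q)=\lim_N\phi_j(Q^N)^{1/N}$ exists, and it is within a factor $C^2$ of $\phi_j(Q)$. Now $Q^N=\lambda_1(Q)^N\pi_Q+R^N$ for a matrix $R$ with $\rho(R)\le\gamma\rho(Q)$. It follows that
\begin{equation}\label{eq-chi}
\chi_j(Q)=\rho(Q)\ \text{ if }Q\sim P_j,\qquad 0<\chi_j(Q)\le\gamma\rho(Q)\ \text{ otherwise.}
\end{equation}

\medskip\noindent\emph{Step 2: there is only one class.}
Suppose that $r\ge2$. By (\ref{eq-phi}), there is $C'$ such that
\begin{equation}\label{eq-insert}
|\log\phi_j(ZP_iZ')-\log\phi_j(ZZ')|\le C'
\end{equation}
for all $i,j$ and all possibly empty products $Z,Z'$. Choose an integer $q_0\ge1$, and then $\zeta>0$, so that $C'/q_0+q_0\zeta<\frac12\log(1/\gamma)$.

As $a\to\infty$, the matrix $(P_j/\lambda_1(P_j))^a$ tends to $\pi_{P_j}$. In view of the bounds on $|Z^Tv|$ and $|Z'u|$ in Step 1, we can fix an integer $a\ge1$ such that, for all $j$ and all $Z,Z'$ as above,
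\begin{equation}\label{eq-cut}
\left|\log\frac{\phi_j(ZP_j^aZ')}{\phi_j(Z)\,\rho(P_j)^a\,\phi_j(Z')}\right|\le\zeta.
\end{equation}
Put $Y=P_1^a\cdots P_r^a$, and write it as $Y_j^-P_j^aY_j^+$ for each $j$. To a possibly empty product $G$ we attach the vector $x(G)\in\re^r$ given by
$$x_j(G)=a\log\rho(P_j)+\log\phi_j(Y_j^+GY_j^-).$$
Let $Q=YG_1YG_2\cdots YG_q$. Apply (\ref{eq-cut}) to the block $P_j^a$ in each of the $qN$ displayed copies of $Y$ in $Q^N$, and let $N\to\infty$. This gives
\begin{equation}\label{eq-add}
\Big|\log\chi_j(Q)-\sum_{i=1}^qx_j(G_i)\Big|\le q\zeta.
\end{equation}

Consider the polygonal path with vertices
$$x(P_1^N),\ \dots,\ x(P_1),\ x(I),\ x(P_2),\ \dots,\ x(P_2^N).$$
By (\ref{eq-insert}), consecutive vertices differ by at most $C'$ in each coordinate. Also $x_j(P_i^N)/N\to\log\chi_j(P_i)$. By (\ref{eq-chi}), for large $N$ the first coordinate is strictly the largest at one end of the path, and the second at the other end. Hence the largest coordinate is attained twice at some point $y=(1-\theta)x(G)+\theta x(G')$ of an edge.

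By Dirichlet's approximation theorem, there are integers $1\le q\le q_0$ and $0\le b\le q$ with $|q\theta-b|\le1/q_0$. For $Q=(YG)^{q-b}(YG')^b$, inequality (\ref{eq-add}) gives
$$|\log\chi_j(Q)-qy_j|\le C'/q_0+q_0\zeta<\tfrac12\log(1/\gamma)\qquad(1\le j\le r).$$
So the two largest of the numbers $\log\chi_j(Q)$ differ by less than $\log(1/\gamma)$. This contradicts (\ref{eq-chi}).

Thus $r=1$. The quantities $\|Q\|$, $\rho(Q)=\chi_1(Q)$ and $\phi_1(Q)$ are then uniformly comparable on products. By (\ref{eq-phi}) and continuity, there is $c\in(0,1]$ with
\begin{equation}\label{eq-am}
\|ZZ'\|\ge c\|Z\|\|Z'\|\qquad(Z,Z'\in\cS).
\end{equation}

\medskip\noindent\emph{Step 3: the exponential gap.}
Put $\kappa(Z)=\sigma_2(Z)/\sigma_1(Z)=\|\wedge^2Z\|/\|Z\|^2$. By (\ref{eq-am}), $\kappa(ZZ')\le c^{-2}\kappa(Z)\kappa(Z')$. So the sequence $c^{-2}\max_{\Gamma^t}\kappa$ is submultiplicative, and we are done if one of its terms is less than $1$.

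Otherwise there are products of every length with $\kappa\ge c^2$, and all their right factors have $\kappa\ge c^4$. By compactness, there is an infinite sequence $A_1,A_2,\ldots$ in $\Gamma$ such that the matrices $Z_t=A_t\cdots A_1/\|A_t\cdots A_1\|$ all satisfy $\kappa(Z_t)\ge c^4$. A subsequence $Z_{t_i}$ converges to some $Z\in\cS$ of rank at least two. We have $Z_{t_{i+1}}=J_iZ_{t_i}$ with $J_i\in\cS$, and $\|J_i\|\le1/c$ by (\ref{eq-am}). A limit point $J\in\cS$ of the $J_i$ satisfies $JZ=Z$, so it has the eigenvalue $1$ at least twice. Moreover, $J^NZ=Z$ and (\ref{eq-am}) give $\|J^N\|\le1/c$ for all $N$, so that $\rho(J)=1$. This contradicts (\ref{eq-S}).
\end{proof}

We can now prove the theorem. The reduction to a plane in its first step is in the spirit of \cite{BDP}.

\begin{proof}[Proof of Theorem \ref{thm-collision}]
Suppose that the conclusion fails for some $\epsilon$. Then there is $\delta\in(0,1/2)$ such that, for every product $W=AV$ with $A\in\Sigma$,
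\begin{equation}\label{eq-H}
gW+XV\text{ has no collision at $k$ if }\|g-I\|\le2\delta\text{ and }\|X\|\le\delta.
\end{equation}
We show that Lemma \ref{lem-criterion} applies to $\wedge^k\Sigma$. All constants below are independent of $W$.

If $W$ had a flip at $k$, then $W^2$ would have a collision. So $W$ has a gap at $k$. Let $E=E(W)$ and $F=F(W)$ be the real invariant subspaces of its first $k$ and last $n-k$ eigenvalues, and let $\Pi$ be the projector onto $E$ along $F$.

\medskip\noindent\emph{Step 1: $\Pi$ is bounded.}
Apply Lemma \ref{lem-power} to $W$, and put $M=hW^q$. Its spectrum is real and nonnegative, so $E$ and $F$ contain complete $M$-invariant flags $(E_i)$ and $(F_j)$. For $i,j\ge1$, let $H_0=E_{i-1}+F_{j-1}$ and $H_1=E_i+F_j$. Identify $H_1/H_0$ with the orthogonal complement of $H_0$ in $H_1$. In this plane, the images of $E_i$ and $F_j$ are two lines that form an angle $\alpha=\alpha_{ij}\in(0,\pi/2]$. In a suitable orthonormal basis, $M$ induces the map
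$$\bar M=\begin{pmatrix}a&-(a-b)\cot\alpha\\0&b\end{pmatrix},\qquad a>b\ge0.$$

Suppose that $\alpha\le\delta$. Let $R_s$ rotate this plane through the angle $s$ and fix its orthogonal complement in $\re^n$. Passing from $M$ to $R_sM$ changes only the eigenvalues $a$ and $b$. Their product stays equal to $ab$, and their sum becomes
$$(a+b)\cos s-(a-b)\cot\alpha\,\sin s.$$
At $s=\alpha$ the sum is $2b\cos\alpha\le2\sqrt{ab}$. So the two eigenvalues remain real and nonnegative until they meet, at some $s_0\le\alpha$. For some $s\le s_0$, the smallest of the $k$ eigenvalues coming from $E$ therefore equals the largest of those coming from $F$. Then $R_shW^q$ has a collision at $k$, contrary to (\ref{eq-H}). Hence $\alpha_{ij}>\delta$ for all $i,j$.

Let $w_{ij}$ be the volume spanned by an orthonormal basis of $E_i$ together with one of $F_j$. We have $w_{i0}=w_{0j}=1$, and projection onto $H_0^\perp$ shows that
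$$\sin\alpha_{ij}=\frac{w_{ij}\,w_{i-1,j-1}}{w_{i-1,j}\,w_{i,j-1}}.$$
Thus $w_{k,n-k}=\prod_{i,j}\sin\alpha_{ij}$. This volume is at most the sine of the smallest angle between $E$ and $F$, which is $1/\|\Pi\|$. We conclude that $\|\Pi\|\le C_1=(\sin\delta)^{-k(n-k)}$.

\medskip\noindent\emph{Step 2: comparison of the two blocks.}
Put $S=(W|_E)^{-1}$, $T=W|_F$ and $\eta=\delta/C_1$. Note that $\rho(S)\rho(T)<1$. Let $f:E\to E$ and $X:\re^n\to F$ be linear maps with $\|f-I\|\le\eta$ and $\|X\|\le\eta$, and put
$$S'=Sf,\qquad T'=T+XV|_F,\qquad g=I+(f^{-1}-I)\Pi.$$
Then $\|g-I\|\le2\delta$. The matrix $gW+XV$ acts as $T'$ on $F$, and as $S'^{-1}$ on $\re^n/F\cong E$. If $\rho(S')\rho(T')=1$, it has no gap at $k$, so it has a flip by (\ref{eq-H}). In other words:
\begin{enumerate}
\item[$(*)$] If $\rho(S')\rho(T')=1$, then each of $S'$ and $T'$ has exactly one eigenvalue of maximal modulus. These two eigenvalues are real, and their product is $-1$.
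\end{enumerate}

Put $\omega=\rho(S)\rho(T)$, and suppose that $\omega^2\ge1/(1+\eta)$. We could then apply $(*)$, with $X=0$, both to $W$ with $f=\omega^{-1}I$ and to $W^2$ with $f=\omega^{-2}I$. The second product of eigenvalues is the square of the first, so they cannot both equal $-1$. Therefore
\begin{equation}\label{eq-gap}
|\lambda_{k+1}(W)/\lambda_k(W)|=\omega\le(1+\eta)^{-1/2}.
\end{equation}

Next put $\tau=\|V|_F\|$ and $C_2=2n/\eta$. We claim that
\begin{equation}\label{eq-block}
\|(W|_E)^{-1}\|\,\|V|_F\|=\|S\|\tau\le C_2^2.
\end{equation}
Choose unit vectors $x\in F$, $y\in\re^n$ and $x',y'\in E$ with $y^TVx=\tau$ and $y'^TSx'=\|S\|$. For $|s|,|t|\le\eta$, property $(*)$ applies to
$$S_s=S(I+s\,x'y'^T),\qquad T_t=T+t\,xy^TV|_F.$$
Their traces are $\tr S+s\|S\|$ and $\tr T+t\tau$, so
\begin{equation}\label{eq-traces}
\rho(S_{\pm\eta})\ge\eta\|S\|/n-\rho(S),\qquad\rho(T_{\pm\eta})\ge\eta\tau/n-\rho(T).
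\end{equation}
We first show that
\begin{equation}\label{eq-pencil}
\rho(S_s)\rho(T)<1\quad\Longrightarrow\quad\rho(S_s)\tau\le C_2.
\end{equation}
If this fails, (\ref{eq-traces}) gives $\rho(S_s)\rho(T_{\pm\eta})>1$. Then $\rho(S_s)\rho(T_t)=1$ for a positive and for a negative value of $t$. By $(*)$, the same number $z=-1/\lambda_1(S_s)$ is an eigenvalue of $T_t$ at both values. The perturbation has rank at most one, so $\det(zI-T_t)$ is affine in $t$, and it must vanish identically. This is impossible because $|z|>\rho(T)$. The same argument, with $T$ fixed and $S_s$ varying, gives
\begin{equation}\label{eq-pencil2}
\|S\|\rho(T)\le C_2.
\end{equation}

If $\rho(S_\eta)\rho(T)<1$, we apply (\ref{eq-pencil}) at $s=0$ and at $s=\eta$. With (\ref{eq-traces}), this gives $\eta\|S\|\tau/n\le2C_2$, which is (\ref{eq-block}). Otherwise, let $s>0$ be the first value with $\rho(S_s)\rho(T)=1$. By continuity $\rho(S_s)\tau\le C_2$, that is, $\tau\le C_2\rho(T)$. Now (\ref{eq-block}) follows from (\ref{eq-pencil2}).

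Since $\|T\|\le\|A\|\tau$, we obtain $\|S\|\|T\|\le C_3$ for some $C_3\ge1$. By Step 1, $W$ is conjugate to the orthogonal direct sum $S^{-1}\oplus T$ by a map with bounded condition number. Each singular value of $T$ is at most $C_3$ times each singular value of $S^{-1}$. Hence
\begin{equation}\label{eq-norm}
0<\|\wedge^kW\|\le C_4|\det S^{-1}|=C_4\,\rho(\wedge^kW).
\end{equation}

\medskip\noindent\emph{Step 3: each $A\in\Sigma$ is injective on $E(P)$, for each product $P$.}
Suppose not. For every $N$ there is then a unit vector $x\in E(P)$ with $AP^Nx=0$. Take $V=P^N$ and $W=AV$. Since $x\in\ker W\subset F(W)$,
$$\|V|_{F(W)}\|\ge|P^Nx|\ge\|(P|_{E(P)})^{-N}\|^{-1}.$$
The space $\re x\oplus F(P)$ has dimension $n-k+1$, so it contains a unit vector $z\in E(W)$. As $Wx=0$, we have
$$\|(W|_{E(W)})^{-1}\|^{-1}\le|Wz|\le C_5\|P^N|_{F(P)}\|,$$
with $C_5$ independent of $N$. Insert these two bounds in (\ref{eq-block}), take $N$th roots, and let $N\to\infty$. We get $|\lambda_k(P)|\le|\lambda_{k+1}(P)|$, although $P$ has a gap at $k$.

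\medskip
The range of $\pi_{\wedge^kP}$ is $\wedge^kE(P)$. Thus (\ref{eq-norm}), (\ref{eq-gap}) and Step 3 are the three hypotheses of Lemma \ref{lem-criterion} for $\wedge^k\Sigma$. So $\Sigma$ is $k$-dominated, a contradiction.
\end{proof}

As a by-product, we strengthen the corollary of \cite{J12} on positive matrices.

\begin{cor}
Let $K$ be a proper cone. If for some $t$ all matrices of $\Sigma^t$ are $K$-positive, then $\lsr$ is Lipschitz in a neighborhood of $\Sigma$, whether or not the matrices are invertible.
\end{cor}

\begin{proof}
We may assume $n\ge2$. By compactness, the hypothesis also holds for the closed $\epsilon$-neighborhood of $\Sigma$ when $\epsilon$ is small. For all $B$ with $\dist(B,\Sigma)<\epsilon$ and all possibly empty products $V$, the matrix $(BV)^t$ is then $K$-positive. So $BV$ has a gap at $1$, by Theorem \ref{thm-pf}. By Theorem \ref{thm-collision}, $\Sigma$ is $1$-dominated, and Proposition \ref{prop-lip} applies.
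\end{proof}

\section{The additional matrices}\label{sec-adjoin}

To prove Theorem \ref{thm-main}(b), we first turn collisions into a property that survives perturbations.

\begin{definition}
A real matrix is \emph{$k$-elliptic} if $\lambda_k=\overline{\lambda_{k+1}}$ is not real, and $|\lambda_i|\ne|\lambda_k|$ for $i\notin\{k,k+1\}$.
\end{definition}

This is an open condition. The next lemma either treats one index with one new matrix, or treats two indices with two. This is where the exclusion of flips is used, and it leads to the optimal count.

\begin{lemma}\label{lem-elliptic}
Suppose that $BV$ has a collision at $k$, and that $\lambda_k(BV)\ne0$. In any neighborhood of $B$ one can find at least one of the following:
\begin{enumerate}
\item[(i)] a matrix $B_k$ such that $B_kV$ is $k$-elliptic;
\item[(ii)] two matrices $B_{k-1},B_k$, with $k\ge2$, such that $B_{k-1}V$ is $(k-1)$-elliptic and $B_kV(B_{k-1}V)^{q-1}$ is $k$-elliptic for some $q\ge1$.
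\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=BV$. Let $\lambda_{a+1},\dots,\lambda_b$ be its eigenvalues of modulus $|\lambda_k|$, so that $a<k<b$, and let $H$ be their real invariant subspace. The map $M|_H$ is invertible. So a small change of $M|_H$, with no change on the invariant complement of $H$, replaces $M$ by $gM$ with $g$ close to $I$.

As there is no flip, $M|_H$ has a nonreal pair of eigenvalues or a repeated real eigenvalue. It therefore has a real block triangular form with one distinguished $2\times2$ diagonal block that carries two such eigenvalues. Each of the other diagonal blocks carries one real eigenvalue or one nonreal pair. After an arbitrarily small change, the distinguished block has nonreal eigenvalues. Multiplying the diagonal blocks by factors close to $1$, we can then give them distinct spectral radii, in any order we like.

The other blocks have sizes $1$ or $2$, and their total size is $b-a-2\ge k-1-a$. So some collection of them has total size $k-1-a$ or $k-2-a$. Order this collection first, the distinguished block next, and the rest last. We obtain matrices $g$ arbitrarily close to $I$ such that $gM$ is $k$-elliptic in the first case, and $(k-1)$-elliptic in the second. The first case gives (i), with $B_k=gB$. It is always available if $\lambda_{a+1},\dots,\lambda_b$ are real, since the other blocks then have size $1$.

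In the second case $k\ge2$. Lemma \ref{lem-power} gives $h$ close to $I$ and $q\ge1$ such that the eigenvalues of $hM^q$ in positions $a+1,\dots,b$ are equal and positive. By what we have just seen, $g'hM^q$ is $k$-elliptic for some $g'$ close to $I$. Put $B_k=g'hB$, so that $B_kV(BV)^{q-1}$ is $k$-elliptic. Finally put $B_{k-1}=gB$, where $gM$ is $(k-1)$-elliptic and $g$ is so close to $I$ that $B_kV(B_{k-1}V)^{q-1}$ is still $k$-elliptic.
\end{proof}

We now let the new matrices vary. Fix a set $\Sigma_0$ and an integer $2\le p\le n$. For a tuple of matrices $\beta=(B_1,\dots,B_{p-1})$, put $\Sigma_\beta=\Sigma_0\cup\{B_1,\dots,B_{p-1}\}$. A \emph{word} $w$ is a formal product of elements of $\Sigma_0$ and of the symbols $B_k$. We write $|w|$ for its length and $w(\beta)$ for its value.

\begin{proposition}\label{prop-mix}
Suppose that $\Sigma_0$ contains a nonscalar matrix. Let $O$ be a nonempty open set of tuples. Suppose that for each $1\le k<p$ there is a word $e_k$ that is $k$-elliptic throughout $O$, and in which $B_k$ occurs exactly once, as the leftmost letter. Then $\lsr(\Sigma_\beta)=\lsr_p(\Sigma_\beta)$ for a residual set of $\beta\in O$.
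\end{proposition}

The proof uses products $P^NYP^N$, in which $Y$ sends a fast direction of $P$ to a slow one. This mechanism is taken from \cite{BM}. Working at continuity points of a semicontinuous function is an idea found in \cite{BV,BM}. The following lemma supplies $Y$ without any further enlargement of the set.

\begin{lemma}\label{lem-tangency}
Under the hypotheses of Proposition \ref{prop-mix}, let $\beta\in O$, and suppose that $w(\beta)$ has a gap at some $k<p$. There are $\beta'$ arbitrarily close to $\beta$ and a product $Y$ of elements of $\Sigma_{\beta'}$ such that
$$\pi\,(\wedge^kY)\,\pi=0,\qquad\text{where }\pi=\pi_{\wedge^kw(\beta')}.$$
\end{lemma}

\begin{proof}
We first check that the products of elements of $\wedge^k\Sigma_{\beta_0}$ span the full matrix algebra for a dense set of tuples $\beta_0$. Spanning is witnessed by the nonvanishing of a polynomial in $\beta_0$, so one example suffices, inside $O$ or not. Recall that the full algebra is generated by a diagonal matrix with distinct nonzero diagonal entries, together with any matrix whose off-diagonal entries are all nonzero. If $p\ge3$, take $B_1$ diagonal with distinct prime entries, and $B_2$ with all its $k\times k$ minors nonzero. If $p=2$, then $k=1$. A nonscalar matrix of $\Sigma_0$ has no zero off-diagonal entry in a generic basis, and we take $B_1=\diag(1,\dots,n)$ in such a basis.

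Choose $\beta_0$ in this dense set, so close to $\beta$ that $w(\beta_0)$ has a gap at $k$. The matrix $\wedge^ke_k$ has exactly two eigenvalues of maximal modulus, $\mu$ and $\bar\mu$. They are simple and nonreal. Let $\varpi$ be the complex spectral projector of $\mu$. By the spanning property, there are words $G,H$ such that
$$c=\tr\big(\pi\,(\wedge^kG)\,\varpi\,(\wedge^kH)\big)\ne0\quad\text{at }\beta_0.$$
On a small closed ball about $\beta_0$, the quantities $\pi,\varpi,c,\mu$ are continuous and $c\ne0$. We choose continuous arguments of $c$ and $\mu$ on this ball.

The function $\arg\mu$ is not constant there. Indeed, let $h_s$ be the real matrix that multiplies the eigenvectors of $e_k(\beta_0)$ for $\lambda_k,\lambda_{k+1}$ by $e^{is},e^{-is}$, and is the identity on the other generalized eigenspaces. Replacing $B_k$ by $h_sB_k$ replaces $e_k(\beta_0)$ by $h_se_k(\beta_0)$, and shifts $\arg\mu$ by $\pm s$.

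Uniformly on the ball, as $N\to\infty$,
$$|\mu|^{-N}\tr\big(\pi\wedge^k(Ge_k^NH)\big)=2|c|\cos(N\arg\mu+\arg c)+o(1).$$
For large $N$, the cosine takes both values $\pm1$ on the ball. The left-hand side then changes sign, so it vanishes at some $\beta'$. Let $Y$ be the value of $Ge_k^NH$ at $\beta'$. Since $\pi$ has rank one, $\pi(\wedge^kY)\pi=\tr(\pi\wedge^kY)\,\pi=0$.
\end{proof}

We also recall an inequality of Weyl.

\begin{lemma}[{\cite[Section 3.3]{HJ}}]\label{lem-weyl}
Let $y_1\ge\dots\ge y_p\ge0$ and $z_1\ge\dots\ge z_p\ge0$. If $y_1\cdots y_j\le z_1\cdots z_j$ for all $j\le p$, then $\sum y_i\le\sum z_i$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop-mix}]
For $s\in\{1,\frac12,\frac13,\dots\}$, define
$$\Phi_s(\beta)=\inf_w\sum_{i=1}^px_i(w,\beta),\qquad x_i(w,\beta)=|\lambda_i(w(\beta))|^{s/|w|}.$$
These functions are upper semicontinuous, so their common points of continuity form a residual subset of $O$. Let $\beta$ be such a point, and fix $s$. We claim that, for every word $w$ and every $k<p$,
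\begin{equation}\label{eq-drop}
\Phi_s(\beta)\le\sum_{i=1}^px_i(w,\beta)-\Big(\sqrt{x_k(w,\beta)}-\sqrt{x_{k+1}(w,\beta)}\Big)^2.
\end{equation}
This is trivial if $w(\beta)$ has no gap at $k$. Otherwise, both sides being continuous at $\beta$, it is enough to prove (\ref{eq-drop}) at the points $\beta'$ given by Lemma \ref{lem-tangency}.

Put $P=w(\beta')$ and $x_i=x_i(w,\beta')$. The product $Z_N=P^NYP^N$ has length $t_N=2N|w|+O(1)$. Along a subsequence, $|\lambda_i(Z_N)|^{s/t_N}$ has a limit $y_i$ for each $i\le p$. Gelfand's formula for $\wedge^jP$ gives
$$y_1\cdots y_j\le\limsup_{N\to\infty}\|\wedge^jZ_N\|^{s/t_N}\le x_1\cdots x_j\qquad(j\le p).$$
For $j=k$ we can do better. Write $(\wedge^kP)^N=\Lambda^N\pi+R^N$, where $\Lambda=\lambda_1(P)\cdots\lambda_k(P)$ and $\rho(R)=|\Lambda\lambda_{k+1}(P)/\lambda_k(P)|$. Since $\pi(\wedge^kY)\pi=0$,
$$\|\wedge^kZ_N\|=O\big(|\Lambda|^N\|R^N\|+\|R^N\|^2\big),$$
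and so $y_1\cdots y_k\le x_1\cdots x_{k-1}\sqrt{x_kx_{k+1}}$. Let $z$ be obtained from $x$ by replacing both $x_k$ and $x_{k+1}$ with $\sqrt{x_kx_{k+1}}$. Lemma \ref{lem-weyl} gives $\Phi_s(\beta')\le\sum y_i\le\sum z_i$, which is (\ref{eq-drop}) at $\beta'$.

Now take a sequence of words along which $\sum_ix_i(w,\beta)$ tends to $\Phi_s(\beta)$. By (\ref{eq-drop}), the differences $\sqrt{x_k}-\sqrt{x_{k+1}}$ tend to zero for all $k<p$, so $x_1(w,\beta)$ tends to $\Phi_s(\beta)/p$. On the other hand, $x_1(w,\beta)\ge\lsr(\Sigma_\beta)^s$ by (\ref{eq-inf}). Hence $\Phi_s(\beta)\ge p\,\lsr(\Sigma_\beta)^s$. This means that every word $w$ satisfies
$$\lsr(\Sigma_\beta)\le\Big(\frac1p\sum_{i=1}^p|\lambda_i(w(\beta))|^{s/|w|}\Big)^{1/s}.$$
As $s\to0$, the right-hand side tends to $|\lambda_1(w(\beta))\cdots\lambda_p(w(\beta))|^{1/(p|w|)}$, also when some eigenvalue is zero. Taking the infimum over $w$ gives $\lsr(\Sigma_\beta)\le\lsr_p(\Sigma_\beta)$. The opposite inequality is (\ref{eq-rhok}).
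\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem \ref{thm-main}, part (b)]
Put $\ell'=\min\{\ell,n\}$. We have $\lsr_{\ell'}(\Sigma)=\rho_*(\Sigma)$, because $\Sigma$ contains a singular matrix if $\ell=\infty$. If all matrices of $\Sigma$ are scalar, then $\lsr(\Sigma)=\lsr_{\ell'}(\Sigma)$ and we take $\cB$ empty. So assume that $\Sigma$ contains a nonscalar matrix. We define $p$ and $\Sigma_0$ in one of two ways.

Suppose first that $\lambda_k(B_0V)=0$ for some $k<\ell'$, some $B_0$ with $\dist(B_0,\Sigma)<\epsilon$, and some possibly empty product $V$ of elements of $\Sigma$. Let $p$ be the least such $k$, and put $\Sigma_0=\Sigma\cup\{B_0\}$ for a corresponding $B_0$. Then $\lsr_p(\Sigma_0)=0$. If there is no such $k$, put $p=\ell'$ and $\Sigma_0=\Sigma$.

In both cases $\lsr_p(\Sigma_0)\le\rho_*(\Sigma)$, and we may adjoin $p-1$ matrices to $\Sigma_0$ without exceeding the total of $\ell'-1$. If $p=1$, we are done.

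Let $p\ge2$. For $1\le k<p$, the set $\Sigma$ is not $k$-dominated. Theorem \ref{thm-collision} gives a matrix $BV$ with $\dist(B,\Sigma)<\epsilon$ and a collision at $k$, and $\lambda_k(BV)\ne0$ by the choice of $p$. Apply Lemma \ref{lem-elliptic}, starting from $k=p-1$. Continue with $k-1$ after case (i), and with $k-2$ after case (ii), until no index is left.

This produces matrices $B_1,\dots,B_{p-1}$ at distance less than $\epsilon$ from $\Sigma$. For each $k$ it also produces a $k$-elliptic word in which the symbol $B_k$ occurs only as the leftmost letter. These properties persist on an open neighborhood $O$ of the tuple. By Proposition \ref{prop-mix}, there is $\beta\in O$ with
$$\lsr(\Sigma_\beta)=\lsr_p(\Sigma_\beta)\le\lsr_p(\Sigma_0)\le\rho_*(\Sigma),$$
and we take $\cB=\Sigma_\beta\setminus\Sigma$.
\end{proof}

\end{document}
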